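# Near-maximal volume from block interchanges: column subset selection for matrices with separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the selection of $k$ columns, or of a $k\times k$ principal submatrix, with maximal volume. For general matrices, approximating the volume within $c^k$ is NP-hard for some $c>1$, and a selection that is optimal under interchanges of bounded size can miss the maximal log-volume by almost 50 percent. We show that both obstacles disappear under one structural condition: the resolvents of the diagonally scaled Gram matrix have balanced cuts of sublinear weight. In that case, Gu–Eisenstat interchanges of $\mathrm{poly}(1/\epsilon)$ columns at a time give an absolute log-volume error of at most $\epsilon k$, and a relative error of at most $\epsilon$ if all singular values are at least one. The absolute bound is deterministic, involves no condition number, and allows rank deficiency. We verify the condition for matrices of low displacement rank, elliptic Green's functions in fixed dimension, planar networks of arbitrary contrast, and totally nonnegative matrices, each with arbitrary independent noise. Volume maximization therefore has a polynomial-time approximation scheme on all four families.

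## 1. Introduction

Sensor placement, maximum-entropy sampling, the choice of interpolation points, and rank-revealing factorizations all ask for a submatrix of large volume. Ipsen and Saibaba [15] analyze the standard pivoting algorithms by means of the submodularity of the log-volume. If all singular values are at least one, they bound the relative error by 37 percent for Businger–Golub QR [5], and by 50 percent for Gu–Eisenstat QR [13]. For other matrices, their bounds depend on the smallest singular value or on the size of a random perturbation.

These bounds treat every matrix alike. However, matrices in applications come from polynomials, kernels and differential equations. We ask whether pivoting can be made *arbitrarily* accurate on such matrices, regardless of their conditioning.

Submodularity alone cannot give this, because larger interchanges do not improve the 50 percent bound. We identify an additional property that does, and prove it for four families of matrices. All four contain dense and arbitrarily ill-conditioned members.

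### 1.1. Contributions

1. We introduce *matrices with $(\beta,\delta)$-separators* (Definition 3.1). The class is closed under diagonal scaling, addition of noise, inversion and Schur complementation (Lemma 3.2).

2. For these matrices, we show that interchanges of at most $R$ indices reach the maximal determinant within a factor $e^{\epsilon k}$ (Theorem 4.3). The block size $R$ is polynomial in $1/\epsilon$ and independent of the dimensions, rank and condition number.

3. In the setting of the 37 and 50 percent bounds, we reduce the relative error to any $\epsilon>0$ in polynomial time (Theorem 4.4). Without separators, local optima for any fixed $R$ can have an error close to 50 percent (Example 2.3).

4. We establish separators for the following families.

| Family | $\delta$ | $\beta$ depends on | Theorem |
|---|---|---|---|
| Vandermonde, Cauchy and other matrices of low displacement rank | $1/2$ | displacement rank | 5.2 |
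| Elliptic Green's functions in $\mathbb R^d$ with rough coefficients | $1/(d+2)$ | dimension, order, contrast | 5.3 |
| Planar Stieltjes matrices and their inverses | $1/14$ | nothing | 6.1 |
| Totally nonnegative matrices | $1/27$ | nothing | 6.2 |

Our value of $R$ is far too large for computation. The results establish approximability, but do not identify a practical block size.

### 1.2. Overview

After presenting the algorithm and earlier work (Section 2), we define separators (Section 3) and derive the error bounds (Section 4). Then we obtain separators from geometry (Section 5) and from positivity (Section 6), and list open questions (Section 7). The appendix contains the proofs for Section 6.

### 1.3. Notation

Throughout, $A\in\mathbb C^{n\times n}$ is Hermitian positive semidefinite, and $0<k\le\operatorname{rank}(A)$. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in non-increasing order. The two-norm, Frobenius norm and nuclear norm are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

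The submatrix with rows $S$ and columns $J$ is $A[S,J]$. We set $A[S]\equiv A[S,S]$, $\det A[\emptyset]\equiv1$, and
$$f(S)\equiv\log\det A[S].$$
A *$k$-set* is a set of $k$ indices, and $S^*$ is a $k$-set that maximizes $f$. If $A=X^*X$, then $f(S)=2\log\operatorname{vol}(X_S)$, so all results apply to column selection.

For disjoint $W,Z$ with $A[Z]$ nonsingular, the Schur complement is
$$A[W|Z]\equiv A[W]-A[W,Z]A[Z]^{-1}A[Z,W].$$
Its determinant equals $\det A[W\cup Z]/\det A[Z]$. For $x\in L$ and $y\notin L$, submodularity of $f$ gives
$$\det A[L-x]\,\det A[L+y]\le\det A[L]\,\det A[L-x+y].\tag{1.1}$$

## 2. Block interchange algorithms

We present the algorithm, its cost and its failure on general matrices (Section 2.1), and review existing work (Section 2.2).

### 2.1. Algorithm and cost

**Algorithm 2.1** (Conceptual version of Gu–Eisenstat with block interchanges).

*Input:* $A$, $k$, block size $R\ge1$, relaxation factor $\eta\ge1$.

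1. Let $L=S_0$ be the first $k$ pivots of pivoted Cholesky on $A$, or equivalently of Businger–Golub QR on $X$.
2. While some $k$-set $S$ has $|S\setminus L|\le R$ and $\det A[S]>\eta\det A[L]$, set $L=S$.
3. Return $L$.

A $k$-set $L$ with $\det A[L]>0$ is *$(R,\eta)$-optimal* if it admits no interchange in line 2. Testing this requires $n^{O(R)}$ arithmetic operations. Lemma 2.2 below, a variant of the greedy bound in [8], limits the number of interchanges.

**Lemma 2.2.** *The initial set satisfies $f(S^*)-f(S_0)\le k\log k$. Hence Algorithm 2.1 with $\eta>1$ performs at most $k\log k/\log\eta$ interchanges.*

*Proof.* Let $d_j$ be the $j$th pivot. Then $A$ is the sum of a matrix of rank $j-1$ and a positive semidefinite matrix with diagonal elements at most $d_j$. Thus $\lambda_j(A[S^*])\le kd_j$. Multiply these bounds and use $\det A[S_0]=d_1\cdots d_k$. ∎

**Example 2.3** (Block interchanges do not help in general). Let $H\in\mathbb R^{k\times k}$ be orthogonal with elements $\pm k^{-1/2}$. For $\gamma>1$, set $Y=[\sqrt\gamma I\ \ \gamma H]$ and $A=I+Y^TY$, and let $L$ index the first $k$ columns. Replacing the columns $U$ of the first block by the columns $J$ of the second multiplies the determinant by
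$$\det\frac{(1+\gamma+\gamma^2)I+\gamma^3H[U,J]^TH[U,J]}{(1+\gamma)^2}.$$
For $|U|=|J|\le R$ we have $\|H[U,J]\|^2\le R^2/k$. Hence $L$ is $(R,1)$-optimal once $k\ge\gamma^2R^2$. However, $f(L)=k\log(1+\gamma)$, while the second block attains $k\log(1+\gamma^2)$. The ratio tends to $1/2$ as $\gamma\to\infty$.

### 2.2. Existing work

For general $A$, Nikolov [23] approximates the maximal determinant within $e^{k+o(k)}$, and a factor $c^k$ is NP-hard for some $c>1$ [10]. Single interchanges have an absolute error of at most $k\log k$ [17]; see [16] for refinements. For $A\succeq I$, the greedy relative error $1/e$ [15, 22] can be improved in terms of the curvature [25], but the improvement vanishes as $\|A\|$ grows. Single interchanges are nearly optimal for D-optimal design when $k$ greatly exceeds the dimension [18].

Exact algorithms are known if the graph of $A$ or $A^{-1}$ is a path, or a spider with boundedly many legs [1]. The exact problem is already NP-hard for stars [24]; see the survey [12]. For a different criterion, the prediction variance, there is an approximation scheme on graphs of bounded treewidth [19]. We are not aware of a published approximation scheme for any of the four families above.

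Separator-based analyses of local search go back to [6, 21], and were extended to cardinality constraints in [7, 9]. They rely on objectives that are sums of local terms, which the log-volume is not. Approximate exchange inequalities for determinants are used to analyze local search in [2], where they yield factors $k^{O(k)}$.

## 3. Matrices with separators

After defining separators (Definition 3.1), we derive their closure properties (Lemma 3.2), and show how to cut an interchange in half (Lemma 3.3).

**Definition 3.1.** Let $\beta\ge2$ and $0<\delta\le1$. The matrix $A$ has *$(\beta,\delta)$-separators* if the following holds for every positive diagonal matrix $\Lambda$, with
$$M\equiv(I+\Lambda A\Lambda)^{-1}.$$
Every index set $V$ of size $v\ge2$ has a partition $V=V_1\cup V_2$ with
$$|V_1|,|V_2|\ge v/\beta\qquad\text{and}\qquad\|M[V_1,V_2]\|_F^2\le\beta v^{1-\delta}.$$

We call $|M_{ab}|^2$ the *weight* of the pair $\{a,b\}$. Since $0\prec M\preceq I$, the pairs containing a given index have total weight at most one. Thus every cut has weight at most $v$, and the definition asks for a polynomial saving. In particular, it needs to be checked only for $v>\beta$.

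**Lemma 3.2.** *The class of matrices with $(\beta,\delta)$-separators is closed under positive diagonal scaling, limits, addition of nonnegative diagonal matrices, inversion, and passage to principal submatrices and Schur complements.*

*Proof.* Scaling is part of the definition. Limits are allowed because $V$ has finitely many partitions. For diagonal $D\succeq0$, set $E\equiv(I+\Lambda D\Lambda)^{-1/2}\preceq I$. Noise and inversion follow from
$$(I+\Lambda(A+D)\Lambda)^{-1}=E\,(I+E\Lambda A\Lambda E)^{-1}E,$$
$$(I+\Lambda A^{-1}\Lambda)^{-1}=I-(I+\Lambda^{-1}A\Lambda^{-1})^{-1}.$$
Principal submatrices arise when elements of $\Lambda$ tend to zero. Schur complements of $A+tI$ are obtained from principal submatrices and inversions. Now let $t\to0$. ∎

**Lemma 3.3.** *Let $C$ have $(\beta,\delta)$-separators, and let its index set $W$ be the disjoint union of $W^-$ and $W^+$, both of size $r\ge2$. There is a partition $W=W_1\cup W_2$ with $|W_1\cap W^-|=|W_1\cap W^+|=\lfloor r/2\rfloor$ and*
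$$\|(I+C)^{-1}[W_1,W_2]\|_F^2\le3\beta^2r^{1-\delta/2}.$$

*Proof.* Set $w\equiv2r$ and $t\equiv w^{1-\delta/2}\ge2$. Starting from $W$, split every piece of size greater than $t$ according to Definition 3.1. The final pieces $P_i$ have sizes between $t/\beta$ and $t$. Hence there are at most $\beta w/t$ splits, and their total weight is at most $(\beta w/t)\,\beta w^{1-\delta}=\beta^2t$.

The polytope
$$\sum_i\xi_i|P_i\cap W^-|=\sum_i\xi_i|P_i\cap W^+|=\lfloor r/2\rfloor,\qquad0\le\xi_i\le1,$$
is nonempty, and a vertex has at most two fractional coordinates. Let $W_1$ consist of the pieces with $\xi_i=1$, completed to the required counts with indices from the fractional pieces. The completion adds weight at most $2t$, and $(\beta^2+2)t\le3\beta^2r^{1-\delta/2}$. ∎

## 4. Accuracy of block interchanges

After proving two exchange inequalities (Section 4.1), we bound the absolute error for matrices of any rank (Section 4.2), and the relative error for matrices with eigenvalues at least one (Section 4.3).

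### 4.1. Exchange inequalities

We would like the gain from a large interchange to be nearly the sum of the gains from its two halves. Individual determinants are too sensitive for this. Lemma 4.1 below shows that it holds for weighted sums of nearby determinants, with an error that depends only on a cut of the resolvent.

**Lemma 4.1.** *Let $C$ be positive semidefinite, with index set partitioned as $W=W_1\cup W_2$. For $0<\theta\le1$, define*
$$\omega\equiv\|(I+C)^{-1}[W_1,W_2]\|_F^2,\qquad\Phi(J)\equiv\sum_{U\subset W}\theta^{|U\triangle J|}\det C[U].$$
*There are functions $\Phi_1,\Phi_2>0$ such that, for all $J\subset W$,*
$$\left|\log\frac{\Phi(J)}{\Phi_1(J\cap W_1)\,\Phi_2(J\cap W_2)}\right|\le\frac{\omega}{\theta^2}.$$

*Proof.* Let $M\equiv(I+C)^{-1}$, and let $\Sigma$ be diagonal with elements $+1$ on $J$ and $-1$ elsewhere. Set $\Theta_\pm\equiv\frac{1+\theta}2I\pm\frac{1-\theta}2\Sigma$. Expansion in principal minors gives $\Phi(J)=\det(\Theta_-+\Theta_+C)$. Hence $\Phi(J)=\det(I+C)\det N$, where
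$$N\equiv(\Theta_-+\Theta_+C)M=\tfrac{1+\theta}2I+\tfrac{1-\theta}2\Sigma(I-2M).$$

Partition $N$ according to $W_1,W_2$. From $\|I-2M\|\le1$ it follows that $N$, $N_{11}$ and $N_{22}$ have inverses of norm at most $1/\theta$. Moreover, $\|N_{12}\|_F^2\le\omega$ and $\|N_{21}\|_F^2\le\omega$. Thus $E\equiv N_{12}N_{22}^{-1}N_{21}$ satisfies $\|E\|_*\le\omega/\theta$. The matrix $(N_{11}-E)^{-1}$ is a block of $N^{-1}$, so its norm is also at most $1/\theta$. Now
$$\frac{\det N}{\det N_{11}\det N_{22}}=\det(I-N_{11}^{-1}E),\qquad\frac{\det N_{11}\det N_{22}}{\det N}=\det\big(I+(N_{11}-E)^{-1}E\big).$$
Since $|\det(I+F)|\le e^{\|F\|_*}$, both quantities have modulus at most $e^{\omega/\theta^2}$. Finally, $N_{ii}$ depends on $J$ only through $J\cap W_i$. ∎

The sum $\Phi$ includes sets of the wrong size. Lemma 4.2 below compares them with $k$-sets.

**Lemma 4.2.** *Let $L$ be a $k$-set with $\det A[L]>0$, and let $\kappa\equiv\max_a\det A[L\triangle\{a\}]/\det A[L]$. Let $S$ have $k\pm s$ elements, with $|S\setminus L|\le r$ and $|L\setminus S|\le r$. Then there is a $k$-set $S'$ with*
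$$|S'\setminus L|\le\tfrac12|S\triangle L|\qquad\text{and}\qquad\det A[S]\le\kappa^s\binom rs^2\det A[S'].$$

*Proof.* By continuity we may assume that $A$ is positive definite.

Suppose first that $|S|=k+s$. Set $J\equiv S\setminus L$ and $p\equiv|L\setminus S|$, so that $|J|=p+s$. The matrices $F\equiv A[J|L\cap S]$ and $G\equiv A[J|L]$ differ by rank at most $p$. Hence $\lambda_{p+i}(F)\le\lambda_i(G)$, and
$$\det F\le\prod_{i\le p}\lambda_i(F)\prod_{i\le s}\lambda_i(G).$$
A product of the $j$ largest eigenvalues is at most the sum of the principal minors of order $j$. Therefore the first product is at most $\binom rs\det F[J']$ for some $J'\subset J$ of size $p$. The diagonal elements of $G$ are at most $\kappa$, so Hadamard's inequality bounds the second product by $\binom rs\kappa^s$. Take $S'\equiv(L\cap S)\cup J'$.

If $|S|=k-s$, apply the first case to $A^{-1}$ and the complements of $L$ and $S$, and use $\det A^{-1}[S^c]=\det A[S]/\det A$. ∎

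### 4.2. Absolute error for positive semidefinite matrices

Theorem 4.3 below is the main result. It shows that, in the presence of separators, local optimality implies approximate global optimality.

**Theorem 4.3.** *Let $A$ be Hermitian positive semidefinite with $(\beta,\delta)$-separators, and let $0<k\le\operatorname{rank}(A)$. For $0<\epsilon\le1$, define*
$$R(\epsilon)\equiv\left\lceil\left(\frac{2400\,\beta^2}{\delta\epsilon}\right)^{28/\delta}\right\rceil.$$
*If $R\ge R(\epsilon)$ and $1\le\eta\le1+\epsilon/2$, then every $(R,\eta)$-optimal $k$-set $L$ satisfies*
$$0\le f(S^*)-f(L)\le\epsilon k.$$
*With $R=R(\epsilon)$ and $\eta=1+\epsilon/2$, Algorithm 2.1 finds such a set in $n^{O(R)}$ operations.*

*Proof.* The operation count follows from Lemma 2.2. For the error bound, define
$$\alpha\equiv\delta/28,\qquad\lambda\equiv\epsilon/2,\qquad\phi(r)\equiv2r-r^{1-\alpha}.$$
We have $\phi(0)=0$, and on the integers the increments of $\phi$ lie between 1 and 2. It suffices to show that $f(S)-f(L)<\lambda\phi(|S\setminus L|)$ for all $k$-sets $S\ne L$. Suppose this fails.

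*Step 1: A tight counterexample.* Multiply the rows and columns of $A$ outside $L$ by $e^{-\zeta/2}$, where $\zeta\ge0$. This lowers $f(S)$ by $\zeta|S\setminus L|$, and preserves both the separators and the $(R,\eta)$-optimality of $L$. Choose $\zeta$ so that
$$f(S)-f(L)\le\lambda\phi(|S\setminus L|)\qquad\text{for all $k$-sets }S,\tag{4.1}$$
with equality for some $k$-set $O\ne L$. Set $r\equiv|O\setminus L|$. Since $\lambda\phi(r)\ge\lambda>\log\eta$, local optimality forces $r>R$.

*Step 2: Normalization.* Multiply $A$ by a positive scalar so that $\max_{a\in L}\det A[L-a]=\det A[L]$. This does not affect comparisons between $k$-sets. By (1.1) and local optimality, $\det A[L+b]\le\eta\det A[L]$ for all $b\notin L$. Hence $\kappa\le2$ in Lemma 4.2.

*Step 3: Splitting the interchange.* Define
$$Z\equiv L\cap O,\quad W^-\equiv L\setminus O,\quad W^+\equiv O\setminus L,\quad W\equiv W^-\cup W^+,\quad C\equiv A[W|Z].$$
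By Lemma 3.2, $C$ has $(\beta,\delta)$-separators. Take $W_1,W_2$ from Lemma 3.3, and set $J_i\equiv W^-\triangle W_i$. Then $Z\cup J_i$ arises from $L$ by an interchange of size $r_i$, where $r_1=\lfloor r/2\rfloor$ and $r_2=\lceil r/2\rceil$.

Let $x\equiv r^{-2\alpha}$ and $\theta\equiv x^3$. Then $\omega/\theta^2\le3\beta^2r^{1-2\alpha}$. Apply Lemma 4.1 to the four sets $W^-$, $W^+$, $J_1$ and $J_2$. The factors $\Phi_1,\Phi_2$ cancel, and
$$\det C[W^-]\det C[W^+]\le\Phi(W^-)\Phi(W^+)\le e^{12\beta^2r^{1-2\alpha}}\,\Phi(J_1)\Phi(J_2).\tag{4.2}$$

*Step 4: Bounds for the halves.* Let $U\subset W$ and $d\equiv|U\triangle J_i|$. The set $S\equiv Z\cup U$ has $k\pm s$ elements with $s\le d$, and $|S\triangle L|\le2r_i+d$. Also,
$$\binom rs\le(1+x)^rx^{-s}\le e^{xr}x^{-d}.$$
Lemma 4.2 and (4.1) imply
$$\frac{\det C[U]}{\det C[W^-]}=\frac{\det A[S]}{\det A[L]}\le2^d\,e^{2xr}x^{-2d}\,e^{\lambda\phi(r_i)+\lambda d}.$$
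Multiply by $\theta^d=x^{3d}$ and sum over $U$. With $\lambda\le1/2$, this gives
$$\frac{\Phi(J_i)}{\det C[W^-]}\le e^{\lambda\phi(r_i)+2xr}(1+2e^\lambda x)^{2r}\le e^{\lambda\phi(r_i)+9xr}.\tag{4.3}$$

*Step 5: Contradiction.* Divide (4.2) by $\det C[W^-]^2$, insert (4.3), and use the equality for $O$ in (4.1):
$$\lambda\big(\phi(r)-\phi(r_1)-\phi(r_2)\big)\le(12\beta^2+18)\,r^{1-2\alpha}\le17\beta^2r^{1-2\alpha}.$$
On the other hand, $r_i\le2r/3$ implies
$$\phi(r)-\phi(r_1)-\phi(r_2)=r_1^{1-\alpha}+r_2^{1-\alpha}-r^{1-\alpha}\ge\big((3/2)^\alpha-1\big)r^{1-\alpha}\ge0.4\,\alpha\,r^{1-\alpha}.$$
Together these give $r^\alpha\le2380\beta^2/(\delta\epsilon)$, which contradicts $r>R(\epsilon)$. ∎

In terms of columns, Theorem 4.3 says that the geometric mean of the singular values of $X_L$ is within a factor $e^{\epsilon/2}$ of the best possible. No perturbation is needed if $X$ is rank deficient.

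### 4.3. Relative error for matrices with eigenvalues at least one

Theorem 4.3 gives a small relative error unless $f(L)$ is much smaller than $k$. Theorem 4.4 below handles the remaining case with single interchanges, by a concavity argument similar to that in [18].

**Theorem 4.4.** *Let $A\succeq I$ have $(\beta,\delta)$-separators, and let $0<k<n$ and $0<\epsilon\le1$. If*
$$R\ge R(\epsilon^2/4)\qquad\text{and}\qquad\eta=1+\min\left\{\frac{\epsilon^2}8,\ \frac{\epsilon f(S_0)}{2k}\right\},$$
*then Algorithm 2.1 performs $O(\epsilon^{-2}k\log(2k))$ interchanges, and its output satisfies*
$$0\le f(S^*)-f(L)\le\epsilon f(S^*).$$

*Proof.* The greedy bound $f(S_0)\ge(1-1/e)f(S^*)$ [15, 22] and Lemma 2.2 give
$$f(S^*)-f(S_0)\le\min\{f(S_0),\,k\log k\}.$$
This bounds the number of interchanges. If $f(L)\ge\epsilon k/4$, the error bound follows from Theorem 4.3 with $\epsilon^2/4$ in place of $\epsilon$.

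Otherwise, write $A=I+Y^*Y$, where $Y$ has columns $y_a$. Define
$$H\equiv I+\sum_{a\in L}y_ay_a^*,\qquad\tau_a\equiv y_a^*H^{-1}y_a,\qquad\tau\equiv\min_{a\in L}\tau_a.$$
Then $k\tau\le\operatorname{trace}(I-H^{-1})\le\log\det H=f(L)$, so that $\tau\le\epsilon/4$.

Removing $a\in L$ multiplies the determinant by $1-\tau_a$, and adding $b\notin L$ multiplies it by $1+\tau_b$. Thus (1.1) implies $(1-\tau)(1+\tau_b)\le\eta$, that is, $\tau_b-\tau\le(\eta-1+\tau^2)/(1-\tau)$. By concavity of $\log\det$,
$$f(S^*)-f(L)\le\sum_{b\in S^*\setminus L}\tau_b-\sum_{a\in L\setminus S^*}\tau_a\le\tfrac43\big(k(\eta-1)+\tau f(L)\big)\le\epsilon f(S^*).\qquad∎$$

If a kernel matrix $K$ has separators, then so does $I+\sigma^{-2}K$, with the same constants. Hence Theorem 4.4 applies to sensor placement with a block size that is independent of the noise level $\sigma$.

## 5. Separators from geometry

After a lemma on cutting point sets (Lemma 5.1), we treat matrices with displacement structure (Section 5.1) and elliptic Green's functions (Section 5.2). The choice of the ball in Lemma 5.1 follows [14].

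**Lemma 5.1.** *Let $0\preceq M\preceq I$, and let the indices in $V$ label $v>c_d\equiv9^d+1$ distinct points of $\mathbb R^d$. There is a closed ball of positive radius with the following property. If $\psi:V\to[0,1]$ equals one in the ball and zero outside the concentric ball of twice the radius, then $V$ has a partition with $|V_1|,|V_2|\ge v/c_d$ and*
$$\|M[V_1,V_2]\|_F^2\le\tfrac12\Big(v\sum_{a,b\in V}|M_{ab}|^2(\psi_a-\psi_b)^2\Big)^{1/2}.$$

*Proof.* Take a smallest ball that contains at least $v/c_d$ of the points, and call its radius $\ell$. The doubled ball is covered by $9^d$ balls of radius $\ell/2$, each with fewer than $v/c_d$ points. So at least $v/c_d$ points lie outside it.

Cut $V$ at a uniformly random level of $\psi$ in $(0,1)$. Every such cut is balanced, and the expected weight is $\frac12\sum_{a,b}|M_{ab}|^2|\psi_a-\psi_b|$. Apply the Cauchy–Schwarz inequality with $\sum_{a,b\in V}|M_{ab}|^2\le v$. ∎

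### 5.1. Matrices with displacement structure

Displacement structure is known to force singular value decay when the nodes are separated [4]. Theorem 5.2 below requires no separation.

**Theorem 5.2.** *Let $X\in\mathbb C^{m\times n}$ satisfy $\operatorname{rank}(NX-X\Delta)\le\rho$, where $N$ is normal and $\Delta$ is diagonal with distinct diagonal elements. Then $X^*X$ has $(\max\{82,3\sqrt\rho\},\frac12)$-separators.*

*Proof.* The assumption is invariant under column scaling and unitary row transformations. So we may take $\Lambda=I$ and $N$ diagonal. Let $D\equiv N\oplus\Delta$ have diagonal elements $z_a$. Given $V$ with $v>82$, shift and scale $D$ so that the ball from Lemma 5.1 is the unit disc.

Let $\Pi$ be the orthogonal projector onto the $n$-dimensional null space $\mathcal N$ of $Y\equiv[I\ \ X]$. Its trailing block is $M=(I+X^*X)^{-1}$. From $\operatorname{rank}(NY-YD)\le\rho$ it follows that
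$$\mathcal N'\equiv\{u\in\mathcal N:Du\in\mathcal N\}$$
has dimension at least $n-\rho$. Define
$$P\equiv(I+D^*D)^{-1/2},\qquad\Pi'\equiv P(\Pi+D^*\Pi D)P.$$
The Hermitian matrix $\Pi'$ acts as the identity on $P^{-1}\mathcal N'$. Hence $\|\Pi'\|_F^2\ge n-\rho=\|\Pi\|_F^2-\rho$. Its elements are
$$\Pi'_{ab}=\Pi_{ab}\,\frac{1+\bar z_az_b}{\sqrt{(1+|z_a|^2)(1+|z_b|^2)}},$$
and therefore
$$\sum_{a,b}|\Pi_{ab}|^2\chi(z_a,z_b)^2\le\rho,\qquad\chi(z,w)\equiv\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}}.$$

Let $t_a$ be the point of $[1,2]$ nearest to $|z_a|$. For nonnegative arguments, $\chi(p,q)=|\sin(\arctan p-\arctan q)|$. Thus
$$\chi(z_a,z_b)\ge\chi(|z_a|,|z_b|)\ge\chi(t_a,t_b)\ge|t_a-t_b|/5.$$
Lemma 5.1 with $\psi_a=2-t_a$ gives a cut of weight at most $\frac52\sqrt{\rho v}$. ∎

Vandermonde matrices with distinct complex nodes have $\rho=1$, with $N$ the cyclic shift. This covers weighted Fekete points in any finite subset of $\mathbb C$, nonuniform Fourier matrices and, in the limit, the sinc kernel. Cauchy matrices have $\rho=1$, and Loewner matrices have $\rho\le2$.

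### 5.2. Elliptic Green's functions

Let $s>d/2$ be an integer, and let $\mathcal Du$ be the vector of all partial derivatives of $u$ of orders $0,\dots,s$. Equip $H^s(\mathbb R^d)$ with the squared norm
$$\int(\mathcal Du)^T\mathbf a(x)\,\mathcal Du\,dx,\qquad I\preceq\mathbf a(x)\preceq\gamma I,$$
where $\mathbf a$ is merely measurable. Its reproducing kernel $\mathcal K$ is the Green's function of the associated elliptic operator. The use of Poincaré's inequality on subcubes in the next proof is familiar from hierarchical matrices [3].

**Theorem 5.3.** *For any distinct $x_1,\dots,x_n\in\mathbb R^d$, the matrix $A=(\mathcal K(x_a,x_b))$ has $(\beta,\frac1{d+2})$-separators, where $\beta$ depends only on $d$, $s$ and $\gamma$.*

*Proof.* Constants $c$ depend only on $d,s,\gamma$. Define
$$Eu\equiv(\Lambda_{aa}u(x_a))_a,\qquad\mathcal Tu\equiv(\mathbf a^{1/2}\mathcal Du,\ Eu)\in L^2\oplus\mathbb R^n.$$
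Then $EE^*=\Lambda A\Lambda$ and $\mathcal T^*\mathcal T=I+E^*E$. Hence the orthogonal projector $\Pi$ onto the range of $\mathcal T$ has trailing block $E(I+E^*E)^{-1}E^*=I-M$.

Given $V$ with $v>c_d$, let $\ell$ be the radius of the ball from Lemma 5.1. Choose a smooth cutoff $\psi$ as in that lemma, with $|\nabla^j\psi|\le c\ell^{-j}$ for $j\le s$. Let $\Psi$ multiply the $L^2$ component by $\psi$, and coordinate $a$ by $\psi(x_a)$. If $\Omega$ is the cube of side $4\ell$ around the ball, Leibniz's rule gives
$$\|\Psi\mathcal Tu-\mathcal T(\psi u)\|\le c\sum_{0\le i<j\le s}\ell^{i-j}\|\nabla^iu\|_{L^2(\Omega)}.\tag{5.1}$$

Divide $\Omega$ into $q^d$ equal cubes. Require all derivatives of $u$ of order less than $s$ to have mean zero on each of them. This defines a subspace of codimension at most $cq^d$. On it, Poincaré's inequality gives
$$\|\nabla^iu\|_{L^2(\Omega)}\le c(\ell/q)^{j-i}\|\nabla^ju\|_{L^2(\Omega)},$$
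so that (5.1) is at most $(c/q)\|\mathcal Tu\|$.

Thus the contraction $\Xi\equiv(I-\Pi)\Psi\Pi$ is within $c/q$ of an operator of rank at most $cq^d$. Restricting the identity $\Psi\Pi-\Pi\Psi=\Xi-\Xi^*$ to the coordinates in $V$ yields
$$\sum_{a,b\in V}M_{ab}^2\big(\psi(x_a)-\psi(x_b)\big)^2\le c\,(q^d+v/q^2).$$
Choose $q=\lceil v^{1/(d+2)}\rceil$ and apply Lemma 5.1. ∎

Constant coefficients give the Matérn kernels of smoothness $s-d/2$, with any length scale. Embedding the points in $\mathbb R^{d+1}$ if necessary, we obtain every integer and half-integer smoothness.

## 6. Separators from positivity

We present two families for which $\beta$ is an absolute constant: planar networks (Theorem 6.1) and totally nonnegative matrices (Theorem 6.2). Then we collect the consequences (Corollary 6.3).

A *Stieltjes matrix* is real symmetric positive definite with nonpositive off-diagonal elements.

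**Theorem 6.1.** *There is an absolute constant $\beta$ such that every Stieltjes matrix $Q$ with a planar graph, and its inverse, have $(\beta,\frac1{14})$-separators.*

*Proof.* See Appendix A.1. ∎

An example is the five-point discretization of $-\nabla\cdot(a\nabla u)$ with Dirichlet boundary conditions and any positive coefficient $a$. The planar separator theorem does not suffice here, because the cut must be small compared with $|V|$, and $V$ can be a tiny subset of the mesh.

A matrix is *totally nonnegative* if all its minors are nonnegative.

**Theorem 6.2.** *There is an absolute constant $\beta$ such that every symmetric totally nonnegative matrix has $(\beta,\frac1{27})$-separators.*

*Proof.* See Appendix A.2. ∎

Examples are the squared exponential kernel at ordered points on a line, and $X^TX$ for any totally nonnegative $X$.

**Corollary 6.3.** *Fix $0<\epsilon\le1$ and the parameters $\rho,d,s,\gamma$. Let $K$ be a principal submatrix of a positive semidefinite matrix from Theorem 5.2, 5.3, 6.1 or 6.2. Let $A=K+D$ with $D\succeq0$ diagonal, and let $0<k\le\operatorname{rank}(A)$. Then Algorithm 2.1 computes, in polynomially many operations, a $k$-set $L$ with*
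$$\det A[L]\ge e^{-\epsilon k}\det A[S^*].$$
*If $A\succeq I$, it likewise computes a $k$-set with $f(L)\ge(1-\epsilon)f(S^*)$.*

*Proof.* Combine Lemma 3.2 with Theorems 4.3 and 4.4. ∎

The algorithm never computes a separator. It does not need to know the nodes, the mesh or the ordering behind $A$.

## 7. Possible directions for future work

We have shown that one condition on resolvents turns block interchanges into an approximation scheme for the log-volume.

The smallest sufficient block size for each family is open, as is a running time whose exponent does not depend on $\epsilon$. Our proofs do not cover multivariate Vandermonde matrices, or the squared exponential kernel in two or more dimensions. It would also be of interest to know whether separators give similar guarantees for the trace of the Schur complement, which measures the low-rank approximation error.

## Appendix A. Proofs for Section 6

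We prove Theorem 6.1 with electrical flows (Section A.1), and Theorem 6.2 with an inequality for off-diagonal blocks (Section A.2). Both classes are invariant under positive diagonal scaling, so we take $\Lambda=I$. We fix $V$, and may assume that $v=|V|$ exceeds a large absolute constant.

### A.1. Proof of Theorem 6.1

The intersection graph of a family of connected subgraphs of a planar graph is a string graph. We use Matoušek's theorem [20]: *a string graph with $\mu$ edges has a set of $O(\sqrt\mu\log(\mu+2))$ vertices whose removal leaves two parts with no edges between them, each containing at most two thirds of all vertices.*

By Lemma 3.2 it suffices to treat $Q$. Let $M=(I+Q)^{-1}$ and $\theta\equiv v^{-1/13}$.

*Step 1: The network.* Stieltjes matrices have nonnegative inverses, so $u\equiv Q^{-1}\mathbf 1$ is positive. Define
$$m_a\equiv u_a^2,\qquad H\equiv\operatorname{diag}(u)(I+Q)\operatorname{diag}(u),\qquad h_a\equiv m_aH^{-1}e_a\ge0.$$
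Row $a$ of $H$ has sum $m_a+u_a>m_a$. Hence
$$\sum_ah_a(x)\le1\quad\text{for all }x,\qquad M_{ab}^2=h_a(b)\,h_b(a).\tag{A.1}$$
The positive row sums also give the maximum principle: a vector $\psi$ cannot attain a positive maximum at an index $x$ with $(H\psi)_x\le0$.

Give the edge $xy$ the conductance $c_{xy}\equiv-H_{xy}$. Let $\mathcal E_\Omega(\psi)$ be the sum of $c_{xy}(\psi_x-\psi_y)^2$ over the edges inside $\Omega$, and $\mathcal E(\psi)$ the sum over all edges. Then $\mathcal E(\psi)\le\psi^TH\psi$, and in particular $\mathcal E(h_a)\le m_a$.

*Step 2: Strong pairs.* Call a pair $\{a,b\}\subset V$ *strong* if $h_a(b)\ge\theta$ and $h_b(a)\ge\theta$. By (A.1), the other pairs have total weight at most $\theta v$, and each index lies in at most $1/\theta$ strong pairs. Also by (A.1), each vertex lies in at most $2/\theta$ of the sets
$$\Omega_a\equiv\{x:h_a(x)>\theta/2\}.$$

*Step 3: A random path for each strong pair.* Let $\{a,b\}$ be strong with $m_a\le m_b$, and call $a$ its *owner*. The maximum principle gives $h_a(a)\ge h_a(b)\ge\theta$, so $a,b\in\Omega_a$. Define
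$$p\equiv m_aH[\Omega_a]^{-1}e_a,\qquad q\equiv m_bH[\Omega_a]^{-1}e_b,$$
both extended by zero. The maximum principle gives $0\le p\le h_a\le1$, $0\le q\le h_b\le1$ and $h_a-p\le\theta/2$. Thus $p_b\ge\theta/2$, $\mathcal E(p)\le m_a$ and $\mathcal E(q)\le m_b$.

The flow $J_{xy}\equiv c_{xy}(p_xq_y-p_yq_x)$ is supported inside $\Omega_a$. Its divergence at $x$ is $q_x(Hp)_x-p_x(Hq)_x$. So it is a flow from $a$ to $b$, of strength $m_bp_b\ge m_b\theta/2$. Its energy satisfies
$$\sum_{xy}J_{xy}^2/c_{xy}\le2\mathcal E(p)+2\mathcal E(q)\le4m_b.$$
After normalization to unit strength, the energy is at most $16/(m_a\theta^2)$.

Decomposing the unit flow into paths and cycles gives a random path from $a$ to $b$ inside $\Omega_a$. It uses each edge with probability at most the flow through that edge. By the Cauchy–Schwarz inequality, every vector $\psi$ satisfies
$$\mathbb E\max_{x\in\text{path}}\psi_x\le\psi_a+\frac4\theta\sqrt{\mathcal E_{\Omega_a}(\psi)/m_a}.\tag{A.2}$$

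*Step 4: Few paths meet.* Consider two paths with distinct owners $a$ and $a'$, where $m_a\le m_{a'}$. If they meet, then $h_a>\theta/2$ somewhere on the second path. By Markov's inequality and (A.2), this has probability at most
$$\frac2\theta\Big(h_a(a')+\frac4\theta\sqrt{\mathcal E_{\Omega_{a'}}(h_a)/m_a}\Big).$$
Step 2 implies $\sum_{a'}\mathcal E_{\Omega_{a'}}(h_a)\le2m_a/\theta$, and each index owns at most $1/\theta$ paths. Summing over $a,a'\in V$ bounds the expected number of such meeting pairs by
$$\frac2{\theta^3}\Big(v+\frac{4v}\theta\sqrt{2v/\theta}\Big)\le14\,\theta^{-9/2}v^{3/2}.$$
Fix paths that satisfy this bound.

*Step 5: The cut.* For $a\in V$, let $\Gamma_a$ be the connected subgraph formed by $a$ and the paths it owns. Every strong pair is an edge in the intersection graph of the $\Gamma_a$. Apart from meeting paths, edges arise only when $a\in\Omega_{a'}$, which happens for at most $2v/\theta$ pairs. Hence the intersection graph has $O(\theta^{-9/2}v^{3/2})=O(v^{24/13})$ edges.

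Matoušek's theorem provides a separator of size $O(v^{12/13}\log v)$. Distribute its vertices so that both sides have at least $v/3$ elements. Each strong pair across the cut contains a separator vertex. Thus the cut has weight at most $\theta v+O(v^{12/13}\log v)=O(v^{13/14})$. ∎

### A.2. Proof of Theorem 6.2

We use three standard facts about totally nonnegative (TN) matrices [11].

- They are limits of matrices whose minors are all positive.
- The determinant of a square TN matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality).
- Inverses and Schur complements of TN matrices become TN after a similarity transformation by a diagonal sign matrix.

Define
$$\nu(E)\equiv\min\{\operatorname{rank}(E_1)+\|E_2\|_*:\ E=E_1+E_2\}.$$
This function is subadditive, and does not increase under multiplication by contractions. If $\|E\|\le1$, then $\|E\|_F^2\le\|E\|_*\le\nu(E)$.

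**Lemma A.1.** *Let $F=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}$ be TN, with at most $v$ rows, at most $v$ columns, and elements at most one. Then $\min\{\nu(F_{12}),\nu(F_{21})\}\le6v^{8/9}$.*

*Proof.* First consider a $4\times4$ matrix with positive minors. Let $D_{ab}$ be its contiguous $2\times2$ minor with leading position $(a,b)$. The Desnanot–Jacobi identity gives $D_{a,b+1}D_{a+1,b}\le D_{ab}D_{a+1,b+1}$. Multiplying over $a,b\in\{1,2\}$ yields
$$D_{13}D_{31}\le D_{11}D_{33}.\tag{A.3}$$
By continuity, this known inequality holds for all $4\times4$ TN matrices.

Set $j\equiv\lceil v^{8/9}\rceil$. We may assume that both off-diagonal blocks have rank at least $2j$. Define
$$t\equiv\frac{2j}{ev}\sigma_{2j}(F_{12}),\qquad t'\equiv\frac{2j}{ev}\sigma_{2j}(F_{21}).$$
By the Cauchy–Binet formula, $F_{12}$ has a minor of order $2j$ that is at least $\sigma_{2j}(F_{12})^{2j}/\binom v{2j}\ge t^{2j}$. Fischer's inequality then gives a $2\times2$ submatrix $F[P,P']$ of $F_{12}$ with determinant at least $t^2$.

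Likewise, $F_{21}$ has $2\times2$ submatrices $F[Q_i',Q_i]$, with column pairs $Q_1<\dots<Q_j$, whose determinants have product at least $t'^{\,2j}$. Their sum is therefore at least $jt'^{\,2}$. From (A.3) and $\det F[Q_i',P']\le1$ we obtain
$$j\,t^2t'^{\,2}\le\sum_{i=1}^j\det F[P,Q_i].$$

The nonzero columns of the two rows $P$ are points in the unit square, ordered by angle. So the right side is twice the total area of non-overlapping triangles in that square, and is at most 2. Hence $\min\{t,t'\}\le(2/j)^{1/4}$, and one of the two blocks has $\sigma_{2j}\le2v^{-1/9}$. For that block, $\nu\le2j+2v^{8/9}\le6v^{8/9}$. ∎

To prove the theorem, divide $V$ into $\ell\equiv\lceil3v^{1/27}\rceil$ consecutive segments whose sizes differ by at most one. Call $U\subset V$ *admissible* if it is a union of between $\ell/3$ and $2\ell/3$ consecutive segments. There are at most $\ell^2$ admissible sets. For each, both $U$ and $\bar U\equiv V\setminus U$ have at least $v/6$ elements.

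Steps 1–3 show that every symmetric TN matrix $C$ indexed by $V$ has an admissible $U$ with
$$\|(I+C)^{-1}[U,\bar U]\|_*=O(v^{26/27}).\tag{A.4}$$
Step 4 accounts for the indices outside $V$.

*Step 1: Pivoting.* Let $S$ maximize $\det C[S]$ over all subsets of $V$, and set $S'\equiv V\setminus S$. Define
$$F\equiv C[S]^{-1},\qquad T\equiv F\,C[S,S'],\qquad G\equiv C[S'|S],\qquad B\equiv\begin{bmatrix}F&-T\\T^T&G\end{bmatrix}.$$
Removing $x$ from $S$, adding $y$, or doing both multiplies the determinant by $F_{xx}$, $G_{yy}$, or $F_{xx}G_{yy}+T_{xy}^2$, respectively. Since $F$ and $G$ are positive semidefinite, all elements of $B$ have modulus at most one.

The relation $y=Cx$ is equivalent to $(x_S,y_{S'})=B\,(y_S,x_{S'})$. Therefore $(I+B)^{-1}$ agrees with $I-(I+C)^{-1}$ in the rows $S$, and with $(I+C)^{-1}$ in the rows $S'$.

*Step 2: Heavy pairs do not cross.* Two segments are linked by two blocks of $T$, each with rows in one segment and columns in the other. Call the pair *heavy* if one of these blocks has $\nu>6v^{8/9}$. We claim that for segments $I_1<I_2<I_3<I_4$, the pairs $\{I_1,I_3\}$ and $\{I_2,I_4\}$ are not both heavy.

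Choose one block for each pair. Their rows come from two segments that are cyclically adjacent among the four. The maximal minors of $C[S,V]$ are nonnegative. They remain so if the first column is moved to the end and multiplied by $(-1)^{|S|-1}$, which changes $T$ only by signs and ordering. So we may assume that the rows lie in $I_1\cup I_2$ and the columns in $I_3\cup I_4$.

Let $\pi(z)$ count the elements of $S$ up to and including $z$. For such rows $P$ and columns $P'$ with $|P|=|P'|=s$, Cramer's rule gives
$$\det T[P,P']=(-1)^{s(s-1)/2}\prod_{z\in P\cup P'}(-1)^{\pi(z)}\cdot\frac{\det C[S,(S\setminus P)\cup P']}{\det C[S]}.$$
Thus this part of $T$ becomes TN after sign changes and reversal of the rows. The two chosen blocks are then its off-diagonal blocks, and Lemma A.1 proves the claim.

*Step 3: The cut.* Place the segments at the vertices of a regular $\ell$-gon, and extend the heavy pairs to a triangulation. The longest side $\{p,q\}$ of a triangle containing the center satisfies $\ell/3\le q-p\le2\ell/3$. Let $U$ consist of the segments $p+1,\dots,q$. Every heavy pair across the cut involves segment $p$ or segment $q$.

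Let $B_0$ be $B$ with the elements across the cut set to zero. Three parts contribute to $\nu(B-B_0)$:

- The rows and columns of $T$ in segments $p$ and $q$ contribute $O(v/\ell)$.
- The remaining blocks of $T$ contribute $O(\ell^2v^{8/9})$.
- The matrices $F$ and $G$ are symmetric and TN up to signs. Lemma A.1, applied at the two ends of $U$, bounds their contribution by $O(v^{8/9})$.

Hence $\nu(B-B_0)=O(v^{26/27})$.

Both $B$ and $B_0$ have positive semidefinite symmetric parts, so $(I+B)^{-1}$ and $(I+B_0)^{-1}$ are contractions. The second one vanishes across the cut. The identity
$$(I+B)^{-1}-(I+B_0)^{-1}=(I+B)^{-1}(B_0-B)(I+B_0)^{-1}$$
and Step 1 now give (A.4).

*Step 4: Indices outside $V$.* Let $A$ be symmetric TN and $M=(I+A)^{-1}$. We eliminate the indices outside $V$ at random, with the martingale of conditioned determinantal kernels [26].

For $c\notin V$, let $J$ be the set of all other indices, and set $\mu\equiv M_{cc}\in(0,1]$ and $w\equiv M[J,c]$. Then
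$$(I+A[J])^{-1}=M[J]-\frac{ww^T}\mu,\qquad(I+A[J|c])^{-1}=M[J]+\frac{ww^T}{1-\mu}.$$
Replace $A$ by $A[J]$ with probability $\mu$, and by $A[J|c]$ otherwise. If $\mu=1$, then $w=0$ and only the first option occurs.

Repeating this produces a martingale from $M[V]$ to $\widetilde M=(I+C)^{-1}$, where $C$ is symmetric and TN up to signs. Its increments $\Delta_i$ have rank at most one, so
$$\sum_i\mathbb E\|\Delta_i\|_*^2=\sum_i\mathbb E\|\Delta_i\|_F^2\le\mathbb E\|\widetilde M\|_F^2\le v.$$

For each admissible $U$, choose a contraction $Y_U$ with $\operatorname{trace}(Y_U^TM[U,\bar U])=\|M[U,\bar U]\|_*$, and define
$$\xi_U\equiv\operatorname{trace}\big(Y_U^T(M[U,\bar U]-\widetilde M[U,\bar U])\big).$$
Martingale increments are orthogonal, so $\mathbb E\,\xi_U^2\le v$. Hence some outcome has $|\xi_U|\le\ell\sqrt v$ for all admissible $U$ at once. For this outcome, take $U$ from (A.4). Then
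$$\|M[U,\bar U]\|_F^2\le\|M[U,\bar U]\|_*\le\|\widetilde M[U,\bar U]\|_*+\ell\sqrt v=O(v^{26/27}).\qquad∎$$
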